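# Optimal Policy Lists from Heterogeneous Data under Within-Group Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning with a heterogeneous population, the members of a latent subgroup may cover their optimal policy together even though none covers it alone. Miao, Shahbaba and Qu (2025) show that under this condition some local solution of a penalized objective attains the oracle regret. We ask how many policies a learner without subgroup labels must keep to be sure that one of them is good. Suppose that the subgroup has proportion at least $p$, and that no member visits a state-action pair more than $B$ times as often as the subgroup average. For discount factor $\gamma$, the shortest list guaranteed to contain an $\varepsilon$-optimal policy has worst-case length of order

$$\{(1-\gamma)\varepsilon\}^{-j},\qquad j=\left\lfloor\frac{\log p}{\log(1-1/B)}\right\rfloor ,$$

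with constants depending only on $p$ and $B$. The upper bound holds in finite samples, with unknown behavior policies and no separation between subgroups. The lower bound holds for two subgroups and unlimited data. Under all-policy coverage, the length is bounded independently of $\varepsilon$. Partial coverage therefore has a cost that is absent when the labels are known.

## 1 Introduction

Offline reinforcement learning (RL) is often applied to records from many individuals, each treated under a narrow protocol. One trajectory then shows only a small part of that individual's environment. A natural remedy is to pool individuals who respond alike, so that each supplies the actions the others never tried. However, it is usually unknown who responds alike, and individuals treated differently provide few opportunities for comparison.

Several lines of work address parts of this problem. Chen, Song and Jordan (2022) and Hu et al. (2022) estimate subgroups and learn a policy for each. Liu et al. (2025) cluster users of offline linear bandits under a condition that makes each user's actions informative in every direction. Woo et al. (2024) show that collective coverage of the optimal policy suffices when all agents share one Markov decision process (MDP). Miao, Shahbaba and Qu (2025) combine unknown subgroups with collective coverage, which they call within-group partial coverage. Their Theorem 3 gives a local maximizer with the oracle regret rate. The proof finds it next to the true partition, which is one of up to $K^N$ assignments of $N$ individuals to $K$ subgroups. It gives no rule for recognizing that maximizer.

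We ask how far the data can reduce this set of possibilities: **how long must a list of policies be if it is to contain a nearly optimal policy for each subgroup?** The logarithm of this length is the amount of outside information needed, in place of the labels, to select a good policy.

Returning a list is the approach of list-decodable learning (Balcan, Blum and Vempala, 2008; Charikar, Steinhardt and Valiant, 2017). The closest results concern regression from batches (Das et al., 2022; Jain et al., 2023). Jain et al. obtain $\widetilde O(1/p)$ candidates when the sources in a subgroup of proportion $p$ have nearly the same well-conditioned input distribution. Meister and Valiant (2018) let each source report only a few coordinates, but these are chosen at random. Chen et al. (2025) trade list length against accuracy in Gaussian mean estimation, where each source gives one noisy observation. In our problem, the sources see different parts of the domain, and the entire subgroup may miss some parts.

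We determine the optimal length up to constants. It is governed by $p$ and by the largest ratio $B$ between a member's visitation probability and the subgroup average. The length is a power of $1/\varepsilon$ whose exponent is always an integer. For a subgroup containing half of the population, it is

- bounded when $B<2$;
- of order $\varepsilon^{-1}$ when $2\le B<2+\sqrt2$;
- of order $\varepsilon^{-2}$ when $2+\sqrt2\le B<(1-2^{-1/3})^{-1}\approx4.85$, and so on.

The upper bound does not depend on the numbers of individuals, states, actions or subgroups. Without a bound on $B$, the list must be exponentially long in $N$. We also show that identifying logarithmically many members of a subgroup suffices to learn a single good policy for it.

Section 2 sets up the problem, and Section 3 constructs the list. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. The Supplementary Material contains the proofs.

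## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $Pf$ for the mean of $f$ under $P$. Relative entropy is denoted by $\mathrm{KL}$, and $\mathrm{kl}$ is its version for Bernoulli laws. Logarithms are natural.

### 2.2 Frameworks

The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large, and $\mathcal X=\mathcal S\times\mathcal A$. Rewards lie in $[0,1]$. Fix an evaluation distribution $\nu$ on $\mathcal S$ and a discount factor $\gamma\in[0,1)$, and put $H=(1-\gamma)^{-1}$.

A *model* $\theta$ consists of a mean reward $r_\theta$ and a transition kernel $\mathbb P_\theta$. For $x\in\mathcal X$, we encode both in one distribution on the disjoint union $\mathcal Y=\{0,1\}\sqcup\mathcal S$:

$$\theta(x)=\tfrac12\,\mathrm{Bernoulli}\{r_\theta(x)\}+\tfrac12\,\mathbb P_\theta(\cdot\mid x).$$

For a stationary policy $\pi$, let $d_\theta^\pi$ be the normalized discounted visitation probability on $\mathcal X$, started from $\nu$. The value of $\pi$ is $J_\theta(\pi)=\sum_x d_\theta^\pi(x)r_\theta(x)$.

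We are given a finite class $\Theta$ of models and a class $\Pi$ of stationary policies. For each $\theta\in\Theta$, fix a maximizer $\pi_\theta$ of $J_\theta$ over $\Pi$, assumed to exist, and write $d_\theta^*=d_\theta^{\pi_\theta}$. A policy $\pi$ is *$\varepsilon$-optimal* for $\theta$ if $J_\theta(\pi)\ge J_\theta(\pi_\theta)-\varepsilon$.

**Assumption 1 (Standard Conditions).** Each individual $i\in[N]$ follows an unknown stationary behavior policy in an MDP with model $\theta^i$. We observe $T$ transitions $(S_t^i,A_t^i,R_t^i,S_{t+1}^i)$. The trajectories are independent and stationary. The law of $(S_t^i,A_t^i)$ is denoted by $d^i$.

**Definition 1.** Fix $p\in(0,1)$ and $B,C\ge1$. Let $G\subseteq[N]$ be a set of individuals with a common model $\theta\in\Theta$, and put $\bar d=|G|^{-1}\sum_{i\in G}d^i$. We call $G$ an *admissible subgroup* if

- (a) $|G|\ge pN$;
- (b) $d_\theta^*\le C\bar d$;
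- (c) $d^i\le B\bar d$ for every $i\in G$.

Condition (b) is within-group partial coverage. We will compare it with *all-policy coverage*:

- (b′) $d_\theta^\pi\le C\bar d$ for every $\pi\in\Pi$.

Condition (c) always holds with $B=|G|$, and $B=1$ means that all members have the same visitation law. It also holds if the subgroup is spread over sites, where members of a site share a visitation law and each site contains at least a fraction $1/B$ of the subgroup. Individuals outside $G$ may have arbitrary models, including models outside $\Theta$.

We measure the disagreement between two models by

$$D(\theta,\theta')=\sum_x\min\{d_\theta^{\pi_\theta}(x),d_{\theta'}^{\pi_\theta}(x)\}\,\|\theta(x)-\theta'(x)\|.$$

The following is a form of the simulation lemma of Kearns and Singh (2002).

**Lemma 1.** For all $\theta,\theta'\in\Theta$, we have $J_\theta(\pi_\theta)-J_{\theta'}(\pi_\theta)\le H\,D(\theta,\theta')$.

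## 3 Methods

### 3.1 A Surrogate Population

Short trajectories do not allow us to estimate the laws $d^i$. We instead construct one surrogate population in which every admissible subgroup remains approximately admissible.

A *candidate* is a triple $\omega=(G_\omega,\theta_\omega,(d_\omega^i)_{i\in G_\omega})$ satisfying (a)–(c). Here $\theta_\omega\in\Theta$, and the $d_\omega^i$ are arbitrary distributions on $\mathcal X$, with average $\bar d_\omega$.

Let $\mathcal Z=[N]\times\mathcal X\times\mathcal Y$. For each pair $k=(G,\theta)$ that occurs in a candidate, let $\mathcal K_k$ be the set of distributions $P$ on $\mathcal Z$ such that

$$NP(i,x,\cdot)=d_\omega^i(x)\,\theta(x)\qquad(i\in G,\ x\in\mathcal X)$$

for some candidate $\omega$ with this $G$ and $\theta$. The constraints are linear, so $\mathcal K_k$ is compact and convex. There are at most $M=2^N|\Theta|$ such sets. Put $\psi_k(f)=\max_{P\in\mathcal K_k}Pf$.

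Given a spacing $\tau$, set $T_0=\lfloor T/(2\tau)\rfloor$ and $n=NT_0$. Retain the transitions at times $0,\tau,\dots,(2T_0-1)\tau$. For $t=1,\dots,n$, draw $i$ uniformly from $[N]$ and take its next retained transition $(x,R,S')$. Toss a fair coin to decide whether $y$ is a $\mathrm{Bernoulli}(R)$ bit or the state $S'$, and record $Z_t=(i,x,y)$. If the individual has no transition left, record an arbitrary point.

We forecast this sequence by exponential weights. At time $t$, set

$$w_{t,k}\propto\exp\Big(\lambda_0\sum_{s<t}g_{s,k}\Big),\qquad \lambda_0=\sqrt{\frac{2\log M}{9n}}.$$

Let $(P_t,(f_{t,k})_k)$ be a saddle point of

$$\min_{P}\ \max_{f_k\in[-1,1]^{\mathcal Z}}\ \sum_k w_{t,k}\{Pf_k-\psi_k(f_k)\},\tag{1}$$

where $P$ ranges over distributions on $\mathcal Z$. After observing $Z_t$, put

$$g_{t,k}=\min_{P\in\mathcal K_k}\|P_t-P\|-f_{t,k}(Z_t)+\psi_k(f_{t,k}).$$

This is an $\ell_1$ variant of the robust universal estimator of Appel and Kosoy (2025).

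The *surrogate* consists of the vectors $\Gamma^i(x)=(N/n)\sum_tP_t(i,x,\cdot)\in\mathbb R_+^{\mathcal Y}$. The *misfit* of a candidate $\omega$ is $\sum_xe_\omega(x)$, where

$$e_\omega(x)=\frac1{|G_\omega|}\sum_{i\in G_\omega}\|\Gamma^i(x)-d_\omega^i(x)\theta_\omega(x)\|.$$

### 3.2 Policy Lists by Optimistic Pruning

We keep the models that fit the surrogate and process them optimistically, as in elimination algorithms for online RL (Jiang et al., 2017).

**Algorithm 1.** The inputs are the surrogate, a tolerance $\alpha$ and an accuracy $\varepsilon$.

1. Collect the models of all candidates with misfit at most $\alpha$.
2. Sort them in decreasing order of $J_\theta(\pi_\theta)$.
3. Start with an empty list. For each model $\theta$ in turn, append $\pi_\theta$ unless the list already contains an $\varepsilon$-optimal policy for $\theta$.

Every collected model has a good policy on the list by construction. The main task is to bound the number of policies appended.

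## 4 Theory

### 4.1 Assumptions

**Assumption 2.** The $\beta$-mixing coefficients of each individual's transition process satisfy $\beta_i(l)\le\beta_0e^{-\zeta l}$ for $l\ge1$, with known $\beta_0\ge1$ and $\zeta>0$.

This is the dependence condition used by Miao, Shahbaba and Qu (2025). For $\delta\in(0,1)$, we choose

$$\tau=\left\lceil\frac1\zeta\log\frac{3\beta_0NT}{\delta}\right\rceil,\qquad \alpha=\frac6p\sqrt{\frac1{T_0}+\frac{\log(3|\Theta|/\delta)}{NT_0}}.$$

**Lemma 2.** Suppose that Assumptions 1 and 2 hold and $T_0\ge3\log(3N/\delta)$. With probability at least $1-\delta$, every admissible subgroup $G$ with model $\theta$ has a candidate $(G,\theta,(d_\omega^i))$ of misfit at most $\alpha$. The same holds when (b′) replaces (b) throughout.

### 4.2 List Size Bounds

Define

$$j=\left\lfloor\frac{\log p}{\log(1-1/B)}\right\rfloor,$$

with $j=0$ when $B=1$.

**Theorem 1.** There are constants $c_1,c_2$, depending only on $p$ and $B$, with the following properties. Suppose that the conditions of Lemma 2 hold and $c_2HC\alpha\le\varepsilon\le1$.

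1. Algorithm 1 returns at most $c_1(H/\varepsilon)^j$ policies. With probability at least $1-\delta$, the list contains an $\varepsilon$-optimal policy for every admissible subgroup simultaneously.
2. If (b′) replaces (b) throughout, the same guarantee holds with at most $c_1$ policies.

Up to logarithms, Theorem 1 reaches accuracy of order $\{T^{-1}+\log|\Theta|/(NT)\}^{1/2}$. When $N\lesssim\log|\Theta|$, its dependence on $N$, $T$ and $|\Theta|$ is that of pessimistic learning with known labels (Uehara and Sun, 2022). In particular, $T$ may be far smaller than $\log|\Theta|$.

For the lower bounds, let $\Pi$ contain all stationary policies. A possibly randomized procedure *succeeds at accuracy $\varepsilon$ with $L$ policies* if it always returns at most $L$ policies and, for each population and each admissible subgroup, includes an $\varepsilon$-optimal policy with probability at least $1/2$. All populations used in our lower bounds have at most two subgroups and satisfy Assumptions 1 and 2 with absolute constants.

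**Theorem 2.** Suppose that $j\ge1$, $C\ge2HB^2/(B-1)$ and $0<\varepsilon\le\{64(j+B+1)\}^{-1}$. There is a class $\Theta$ with two actions such that, for infinitely many $N$ and every $T$, success at accuracy $\varepsilon$ requires

$$L\ge\frac12\left(\frac{H}{64j\varepsilon}\right)^j.$$

This holds even if the procedure is given the behavior policies and the exact law of the data.

The two theorems match in both $\varepsilon$ and $H$, including at the points $p=(1-1/B)^j$ where the exponent jumps. For $C$ as in Theorem 2, a list of bounded length can reach arbitrary accuracy exactly when $B(1-p)<1$. With known labels, one policy per subgroup suffices under either (b) or (b′). Without labels, the two conditions differ by a factor of order $(H/\varepsilon)^j$.

The exponent has an informal explanation. An action that worked for everyone who tried it could still harm a subgroup in which nobody tried it. Condition (c) suggests that each such exception excludes at least a fraction $1/B$ of the possible members. Since $pN$ members must remain, at most $j$ exceptions are possible. Each can lie in one of about $H/\varepsilon$ places that matter. The proof replaces this count of possible members by a relative entropy radius.

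The integrality of thicket density, reported by Bhaskar (2017) and credited there also to Freitag and Mubayi, suggested that the exponent might be an integer. Our proof does not use that result.

### 4.3 Limits on Diversity and Accuracy

The next theorem explains why Theorem 1 needs a bound on $B$, and why its accuracy does not always equal the rate with known labels.

**Theorem 3.**

1. Let $N$ be even, $p=1/2$, $C=1$ and $B=N/2$. There is a class $\Theta$ for which, for every $T$, success at accuracy $1/4$ requires $L\ge e^{N/16}/2$.
2. Let $1\le m\le N$, $p=1/2$, $C=2$ and $B=1$. There is a class with $|\Theta|=2^m$ for which success at accuracy $\frac17(m/N)^{1/4}T^{-1/2}$ requires $L\ge e^{m/16}/8$.

In part 1, both subgroups cover their optimal policies perfectly. Thus within-group partial coverage alone leaves exponentially many solutions that no procedure can tell apart. This is consistent with the existence theorem of Miao, Shahbaba and Qu (2025), but shows that their local solution cannot in general be identified from the data.

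Part 2 shows that the accuracy in Theorem 1 is optimal in $N$ and $T$, up to logarithms, for lists of subexponential length when $N\asymp\log|\Theta|$. It also shows that such lists cannot attain the rate with known labels when $N\gg\log|\Theta|$.

### 4.4 Regret with a Few Labeled Members

Suppose now that we learn the identities $I=(i_1,\dots,i_{n_0})$ of some members of $G$. Put $m_i(x)=\|\Gamma^i(x)\|$ and

$$\ell_I(\theta')=\frac1{n_0}\sum_{l=1}^{n_0}\sum_x\|\Gamma^{i_l}(x)-m_{i_l}(x)\theta'(x)\|.$$

Following the penalized form of pessimism (Xie et al., 2021), let $\hat\pi_I$ maximize

$$\min_{\theta'\in\Theta}\{J_{\theta'}(\pi)+2HC\,\ell_I(\theta')\}$$

over $\pi\in\{\pi_{\theta''}:\theta''\in\Theta\}$.

**Theorem 4.** Let $G$ be admissible with model $\theta$. Draw the entries of $I$ uniformly from $G$, independently of each other and of the surrogate. On the event of Lemma 2,

$$\mathbb E_I\{J_\theta(\pi_\theta)-J_\theta(\hat\pi_I)\}\le12HC\alpha+2He^{-n_0/(8B)}.$$

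For $48HC\alpha\le\varepsilon\le1$, it follows that $n_0=\lceil8B\log(8H/\varepsilon)\rceil$ labeled members give an $\varepsilon$-optimal policy with probability at least $1/2$.

One can also guess the members, as in the reduction of Charikar, Steinhardt and Valiant (2017). A uniform draw from $[N]^{n_0}$ lies in $G^{n_0}$ with probability at least $p^{n_0}$. Hence $\lceil2p^{-n_0}\log(1/\delta)\rceil$ guesses give a list that serves a fixed admissible subgroup with probability at least $1-2\delta$. This list has a larger exponent than that of Theorem 1, but its constants are simple.

## 5 Discussion

Without labels, within-group partial coverage determines a good policy up to $j\log_2(H/\varepsilon)+O(1)$ bits in the worst case. This ambiguity persists with unlimited data, because it concerns actions that a subgroup never took.

The results are statistical. Algorithm 1 searches over subsets of individuals and is not computationally efficient, and we have not optimized $c_1$ or $c_2$. We also assume a finite class of models, whereas Miao, Shahbaba and Qu (2025) use classes of Q-functions and density ratios.

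Two questions remain open. The first is the best accuracy attainable by short lists when $N\gg\log|\Theta|$, where Theorems 1 and 3 leave a gap. The second is whether the exponent remains $j$ when (c) is required only on the support of $d_\theta^*$.

---

# Supplementary Material

## S.1 Proofs of Theoretical Results

Throughout, $q=1/B$.

### S.1.1 Proof of Lemma 1

Let $V$ and $V'$ be the unnormalized state values of $\pi_\theta$ in $\theta$ and $\theta'$. Both lie in $[0,H]$. Let $\underline{\mathbb P}=\min(\mathbb P_\theta,\mathbb P_{\theta'})$ entrywise. At each $x$,

$$\begin{aligned}\mathbb P_\theta V-\mathbb P_{\theta'}V'&=\underline{\mathbb P}(V-V')+(\mathbb P_\theta-\underline{\mathbb P})V-(\mathbb P_{\theta'}-\underline{\mathbb P})V'\\&\le\underline{\mathbb P}(V-V')+\tfrac H2\|\mathbb P_\theta-\mathbb P_{\theta'}\|.\end{aligned}$$

Also $\|\theta-\theta'\|=|r_\theta-r_{\theta'}|+\frac12\|\mathbb P_\theta-\mathbb P_{\theta'}\|$ at each $x$. The Bellman equations therefore give

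$$(V-V')(s)\le\sum_a\pi_\theta(a\mid s)\Big\{H\|\theta(s,a)-\theta'(s,a)\|+\gamma\,\underline{\mathbb P}(V-V')(s,a)\Big\}.$$

Iterate this inequality, average over $\nu$, and multiply by $1-\gamma$. The value difference is then at most $H\sum_x\underline d(x)\|\theta(x)-\theta'(x)\|$, where $\underline d$ is the discounted visitation measure of $\pi_\theta$ under the substochastic kernel $\underline{\mathbb P}$. This measure is dominated by both $d_\theta^{\pi_\theta}$ and $d_{\theta'}^{\pi_\theta}$. ∎

### S.1.2 Proof of Lemma 2

**Step 1: Reduction to independent observations.** Berbee's (1979) lemma couples a sequence to an independent sequence with the same marginals. Each term differs from its copy with probability at most the $\beta$-coefficient between that term and its predecessors. Thus the retained transitions agree with independent copies except with probability $NT\beta_0e^{-\zeta\tau}\le\delta/3$.

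Each individual is drawn a binomial number of times with mean $T_0$. By the Chernoff bound, some individual is drawn more than $2T_0$ times with probability at most $Ne^{-T_0/3}\le\delta/3$.

Outside these two events, $Z_1,\dots,Z_n$ coincide with an independent sample from

$$P^\circ(i,x,\cdot)=N^{-1}d^i(x)\theta^i(x).$$

We analyze the forecaster on this sample.

**Step 2: The gains.** By $\ell_1$–$\ell_\infty$ duality and the minimax theorem,

$$\phi_k(P):=\min_{P'\in\mathcal K_k}\|P-P'\|=\max_{f\in[-1,1]^{\mathcal Z}}\{Pf-\psi_k(f)\}.$$

The objective in (1) is continuous, affine in $P$ and concave in $(f_k)$, on compact convex domains. Hence it has a saddle point, whose value is $\sum_kw_{t,k}\phi_k(P_t)$. Comparing $P_t$ with the point mass at $Z_t$ gives $\sum_kw_{t,k}g_{t,k}\le0$.

Since $g_{t,k}\in[-2,4]$, Hoeffding's lemma yields $\sum_kw_{t,k}e^{\lambda_0g_{t,k}}\le e^{9\lambda_0^2/2}$. Multiplying over $t$ gives, for every $k$,

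$$\sum_tg_{t,k}\le\frac{\log M}{\lambda_0}+\frac{9n\lambda_0}2=3\sqrt{2n\log M}.$$

**Step 3: The true sets.** If $P^\circ\in\mathcal K_k$, then $\psi_k(f)\ge P^\circ f$, and so

$$\phi_k(P_t)\le g_{t,k}+f_{t,k}(Z_t)-P^\circ f_{t,k}.$$

The functions $f_{t,k}$ depend only on $Z_1,\dots,Z_{t-1}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/3$,

$$\sum_t\{f_{t,k}(Z_t)-P^\circ f_{t,k}\}\le\sqrt{2n\log(3M/\delta)}\qquad\text{for all }k.$$

Put $\bar P=n^{-1}\sum_tP_t$. Whenever $P^\circ\in\mathcal K_k$, convexity of $\phi_k$ gives

$$\phi_k(\bar P)\le4\sqrt{2\log(3M/\delta)/n}\le p\alpha.$$

If $G$ is admissible with model $\theta$, then $P^\circ\in\mathcal K_{(G,\theta)}$. The point of this set nearest to $\bar P$ defines a candidate with misfit at most $(N/|G|)p\alpha\le\alpha$. The proof applies unchanged to (b′), which is also a family of linear constraints. ∎

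### S.1.3 Proof of Theorem 1

On the event of Lemma 2, Algorithm 1 collects the model of every admissible subgroup. The list therefore contains an $\varepsilon$-optimal policy for each.

It remains to bound the length. This part is deterministic and uses Lemma 3 of Section S.2. Write $\mu_\omega$ for the uniform distribution on $G_\omega$.

**Step 1: Constants.** Put $h_0=\log(1/p)$. As $\xi\downarrow0$, the quantity

$$\lambda=\mathrm{kl}(\xi\,\|\,q-2\xi)-\xi^2$$

tends to $-\log(1-q)\in(0,\infty]$. By the definition of $j$, this limit exceeds $h_0/(j+1)$. We can therefore fix $\xi\in(0,q/3)$, depending only on $p$ and $B$, such that

$$(j+1)\lambda>h_0.\tag{S1}$$

Take $b$ and $\Lambda$ from Lemma 3. Set $c_2=6\Lambda$, $K_0=1+h_0/\xi^2$ and $\Delta=\varepsilon/H$. Then $\alpha\le\Delta/(6\Lambda C)$.

**Step 2: The appended models are separated.** Suppose that $\pi_\theta$ is appended before $\pi_{\theta'}$. Then

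$$J_{\theta'}(\pi_\theta)<J_{\theta'}(\pi_{\theta'})-\varepsilon\le J_\theta(\pi_\theta)-\varepsilon.$$

Lemma 1 gives $D(\theta,\theta')>\Delta$. For each appended model, choose one candidate with misfit at most $\alpha$, and call the resulting family $F_0$. Lemma 3 applies to each subfamily of $F_0$ with at least four elements.

**Step 3: Recentering an entropy ball.** Define

$$\mathcal N(h)=\max_\chi\big|\{\omega\in F_0:\mathrm{KL}(\mu_\omega\|\chi)\le h\}\big|,$$

where $\chi$ ranges over distributions on $[N]$. We have $\mathcal N(h)=0$ for $h<0$. Taking $\chi$ uniform shows that $\mathcal N(h_0)=|F_0|$.

Let $F'\subseteq F_0$ be nonempty, with $\mathrm{KL}(\mu_\omega\|\chi)\le h\le h_0$ for all $\omega\in F'$. Let $\mu'$ be the average of $\mu_\omega$ over $F'$. We claim that, for $g\ge0$,

$$\mathrm{KL}(\mu'\|\chi)\ge g\quad\Longrightarrow\quad|F'|\le K_0\,\mathcal N(h-g+\xi^2).\tag{S2}$$

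Indeed, the standard compensation identity gives

$$0\le\frac1{|F'|}\sum_{\omega\in F'}\mathrm{KL}(\mu_\omega\|\mu')=\frac1{|F'|}\sum_{\omega\in F'}\mathrm{KL}(\mu_\omega\|\chi)-\mathrm{KL}(\mu'\|\chi)\le h-g.$$

By Markov's inequality, a fraction at least $\xi^2/(h-g+\xi^2)\ge1/K_0$ of $F'$ satisfies $\mathrm{KL}(\mu_\omega\|\mu')\le h-g+\xi^2$. This proves (S2).

**Step 4: Two ways to reduce the radius.** Suppose that $h\le h_0$ and $\mathcal N(h)\ge4$. Let $\chi$ attain $\mathcal N(h)$, and let $F$ be the corresponding family. Take $W$, $F_+$ and $F_-$ from Lemma 3.

Suppose first that $\chi(W)\le q-2\xi$. The average of $\mu_\omega$ over $F_+$ gives $W$ mass at least $q-\xi$. By Pinsker's inequality, its divergence from $\chi$ is at least $2\xi^2$. Then (S2) gives

$$\mathcal N(h)\le\frac{K_0}{b}\,\mathcal N(h-\xi^2).\tag{S3}$$

Suppose instead that $\chi(W)>q-2\xi$. The average over $F_-$ gives $W$ mass at most $\xi<q-2\xi$. By data processing, its divergence from $\chi$ is at least $\mathrm{kl}(\xi\|q-2\xi)$. Then (S2) gives

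$$\mathcal N(h)\le\frac{32K_0}{\Delta}\,\mathcal N(h-\lambda).\tag{S4}$$

**Step 5: Iteration.** Start from $h_0$, and apply (S3) or (S4) until $\mathcal N(h)\le3$. The value of $\mathcal N$ stays positive after each step, so the radius never becomes negative. Thus (S3) is used at most $h_0/\xi^2$ times. By (S1), (S4) is used at most $j$ times. Hence

$$|F_0|\le3\,(K_0/b)^{h_0/\xi^2}(32K_0)^j\,(H/\varepsilon)^j.$$

Under (b′), Lemma 3 allows the factor in (S4) to be replaced by $K_0/b$. This gives $|F_0|\le3(K_0/b)^{j+h_0/\xi^2}$. Take $c_1$ to be the larger of the two constants. ∎

### S.1.4 Proof of Theorem 2

Let $k$ be the largest integer with $j+Bk\le H/(32\varepsilon)$, and put $m=j+\lfloor Bk\rfloor$. The bound on $\varepsilon$ gives $k\ge1$ and $H/(64\varepsilon)\ge H(j+B+1)$. Since $m>H/(32\varepsilon)-B-1$, we have

$$jH\le\frac H{64\varepsilon}\le m\le\frac H{32\varepsilon}.\tag{S5}$$

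**Step 1: The models.** The states are $\{0\}\cup[m]$, the distribution $\nu$ is uniform on $[m]$, and the actions are *safe* and *try*. For $E\subseteq[m]$, define $\theta_E$ as follows.

- In a state $s\in[m]$, *safe* fails with probability $1/2$, and *try* fails exactly when $s\in E$.
- A success gives reward 1 and a next state drawn from $\nu$.
- A failure gives reward 0 and moves to state 0.
- State 0 gives reward 0. The process stays there with probability $\gamma$, and otherwise moves to a state drawn from $\nu$.

Let $\Theta$ consist of $\theta_\emptyset$ and all $\theta_E$ with $|E|=j$. Let $\pi_{\theta_E}$ play *safe* on $E\cup\{0\}$ and *try* elsewhere.

**Step 2: A policy is good for at most one $E$.** Let $f$ be a policy's failure probability averaged over $\nu$. Let $V$ and $V_0$ be its unnormalized values from $\nu$ and from state 0. The Bellman equations are

$$V_0=\gamma\{\gamma V_0+(1-\gamma)V\},\qquad V=(1-f)(1+\gamma V)+f\gamma V_0.$$

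Solving them gives

$$J=\frac{1-f}{1+cf},\qquad c=\frac\gamma{1-\gamma^2},\qquad c\le\frac H2\le1+c.$$

This is decreasing in $f$, and the smallest possible $f$ is $j/(2m)$. For $f\le j/m$, (S5) gives $cf\le1/2$, so

$$-\frac{dJ}{df}=\frac{1+c}{(1+cf)^2}>\frac H8.$$

If the policy gives the wrong action probability at least $1/2$ in some state of $[m]$, then $f\ge j/(2m)+1/(4m)$. Its regret then exceeds $H/(32m)\ge\varepsilon$. An $\varepsilon$-optimal policy therefore determines $E$.

**Step 3: The population.** Let $N$ be a multiple of $\binom mk$. Assign each $k$-subset $U\subseteq[m]$ to equally many individuals. An individual with set $U$ plays *try* with probability $1-q$ in the states of $U$, and plays *safe* in all other cases.

For $|E|=j$, let $G_E$ consist of the individuals with $U\cap E=\emptyset$. Give them the model $\theta_E$, and give everyone else $\theta_\emptyset$. Members of $G_E$ never play *try* in $E$, so the law of the data does not depend on $E$.

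Every individual has the same average failure probability

$$f_0=\tfrac12\{1-(1-q)k/m\}\in[3/8,1/2].$$

The common stationary state law spreads mass $v=(1+Hf_0)^{-1}\ge2/(3H)$ uniformly over $[m]$, and gives mass $1-v\ge1/4$ to state 0.

After one step from any state, the state law is a mixture of $\nu$ and the point mass at 0. The mixture weight converges geometrically with ratio $|\gamma-f_0|\le5/8$. Thus Assumption 2 holds with absolute constants.

**Step 4: Admissibility of $G_E$.** For $0\le l<j$, we have $m-l\ge\lfloor Bk\rfloor+1>Bk$. Therefore

$$\frac{|G_E|}N=\prod_{l=0}^{j-1}\Big(1-\frac k{m-l}\Big)>(1-q)^j\ge p,$$

which is (a).

For $s\in[m]\setminus E$, a fraction $k/\lfloor Bk\rfloor\ge q$ of $G_E$ has $d^i(s,\textit{try})=(1-q)v/m$, and the other members have zero. For every $s\in[m]$, all members have $qv/m\le d^i(s,\textit{safe})\le v/m$. At the remaining pairs, all members have equal visitation probabilities. This proves (c).

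The optimal policy has discounted visitation probability at most $1/m$ at each state of $[m]$. Hence its ratio to $\bar d$ is at most

$$\max\Big\{4,\frac1{q(1-q)v}\Big\}\le\frac{2HB^2}{B-1}\le C,$$

which is (b).

**Step 5: Counting.** Draw $E$ uniformly among the $j$-subsets of $[m]$. The list is independent of $E$, so by Step 2 it serves $G_E$ with probability at most $L/\binom mj$. Success requires $L\ge\frac12\binom mj\ge\frac12(m/j)^j$. The claim follows from (S5). ∎

### S.1.5 Proof of Theorem 3

In both parts, $\mathcal S=[m]$, $\mathcal A=\{-1,1\}$, $\nu$ is uniform, and the models are indexed by $\sigma\in\{-1,1\}^m$. For a fixed policy $\pi$ and uniform $\sigma$, Hoeffding's inequality gives

$$\Pr\Big\{\frac1m\sum_s\pi(\sigma_s\mid s)\ge\frac34\Big\}\le e^{-m/8}.\tag{S6}$$

**Part 1.** Take $m=N/2$. All states are absorbing, and model $\sigma$ gives reward $\mathbf 1\{a=\sigma_s\}$. Index the individuals by pairs $(s,a)$. Individual $(s,a)$ stays in state $s$ and always plays $a$.

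Give model $\sigma$ to the individuals $(s,\sigma_s)$, and model $-\sigma$ to the others. Each subgroup has $\bar d=d_\theta^*$ and satisfies (c) with $B=m$. Every observed reward is 1, so the data do not depend on $\sigma$. By (S6), success requires $Le^{-m/8}\ge1/2$.

**Part 2.** We use the standard second moment calculation for symmetric mixtures; compare Wu and Zhou (2021). Put $\eta=\{m/(8N)\}^{1/4}T^{-1/2}$, so that the stated accuracy is at most $\eta/4$.

Next states and logged actions are uniform and independent. Model $\sigma$ gives a Bernoulli reward with mean $(1+\eta a\sigma_s)/2$. A policy is $\eta/4$-optimal for $\sigma$ exactly on the event in (S6).

Assign $\sigma$ or $-\sigma$ to each individual by independent fair coins. The larger subgroup is always admissible. Let $P_\sigma$ be the resulting law of the data, and let $P_0$ be the law when $\eta=0$. For one transition, the likelihood ratio of model $\pm\sigma$ is $1\pm\eta(2R-1)a\sigma_s$. Hence

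$$\mathbb E_0\Big(\frac{dP_\sigma}{dP_0}\Big)^2=\Big\{\frac{(1+\eta^2)^T+(1-\eta^2)^T}2\Big\}^N\le\cosh^N(T\eta^2)\le e^{NT^2\eta^4/2}=e^{m/16}.$$

Let $\mathcal E_\sigma$ be the event that the list contains an $\eta/4$-optimal policy for $\sigma$ or for $-\sigma$. By (S6), some $\sigma$ has $P_0(\mathcal E_\sigma)\le2Le^{-m/8}$. Success and the Cauchy–Schwarz inequality give

$$\tfrac14\le P_\sigma(\mathcal E_\sigma)^2\le2Le^{-m/16}.\qquad∎$$

### S.1.6 Proof of Theorem 4

Let $\omega$ be the candidate for $G$ given by Lemma 2. Let $m_I$ and $d_I$ be the averages of $m_i$ and $d_\omega^i$ over $I$. The bound on the misfit and the triangle inequality give

$$\mathbb E_I\|m_I-d_I\|\le\alpha,\qquad\mathbb E_I\,\ell_I(\theta)\le2\alpha.$$

By the definition of $\hat\pi_I$, some $\theta'\in\Theta$ satisfies

$$J_\theta(\hat\pi_I)+2HC\ell_I(\theta)\ge J_{\theta'}(\pi_\theta)+2HC\ell_I(\theta').$$

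We have $\sum_xm_I(x)\|\theta(x)-\theta'(x)\|\le\ell_I(\theta)+\ell_I(\theta')$. Lemma 1 therefore gives

$$J_\theta(\pi_\theta)-J_{\theta'}(\pi_\theta)\le2HC\{\ell_I(\theta)+\ell_I(\theta')\}+2H\sum_x\{d_\theta^*(x)-2Cm_I(x)\}_+.$$

Combining the last two displays, the regret of $\hat\pi_I$ is at most

$$4HC\ell_I(\theta)+4HC\|m_I-d_I\|+2H\sum_x\{d_\theta^*(x)-2Cd_I(x)\}_+.$$

Fix $x$ with $d_\theta^*(x)>0$. By (b), the last summand vanishes unless $d_I(x)<\bar d_\omega(x)/2$. By (c), the variables $d_\omega^{i_l}(x)/\{B\bar d_\omega(x)\}$ lie in $[0,1]$, and they are independent with mean $1/B$. The Chernoff bound shows that this event has probability at most $e^{-n_0/(8B)}$. The summand is always at most $d_\theta^*(x)$, so taking expectations completes the proof. ∎

## S.2 Auxiliary Results and Proofs

The following lemma turns disagreement between models into a set of individuals on which the candidates disagree about membership.

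**Lemma 3.** Let $0<\xi<q/3$ and $0<\Delta\le1$, and put

$$b=\frac{pq^2}{256},\qquad\rho=\frac{\xi q}{128},\qquad\Lambda=\frac2{b^2\rho\,\xi}.$$

Let $F$ be a finite family of at least four candidates, each with misfit at most $\Delta/(6\Lambda C)$. Suppose that any two distinct $\omega,\omega'\in F$ satisfy

$$\max\{D(\theta_\omega,\theta_{\omega'}),D(\theta_{\omega'},\theta_\omega)\}>\Delta.$$

Then there are $W\subseteq[N]$ and $F_+,F_-\subseteq F$ such that

- $|F_+|\ge b|F|$, and $\mu_\omega(W)\ge q-\xi$ for all $\omega\in F_+$;
- $|F_-|\ge\Delta|F|/32$, and $\mu_\omega(W)\le\xi$ for all $\omega\in F_-$.

If the candidates satisfy (b′), the conclusion also holds with $b|F|$ in place of $\Delta|F|/32$.

*Proof.* Let $\bar\mu$ and $\bar e$ be the averages of $\mu_\omega$ and $e_\omega$ over $F$.

**Step 1: A pivot.** Call an individual $i$ *rare* if $\bar\mu(i)<q/(8N)$. The rare individuals have $\bar\mu$-mass at most $q/8$. Call $\omega$ *typical* if their $\mu_\omega$-mass is at most $q/4$. By Markov's inequality, the number $n_1$ of typical candidates satisfies $n_1\ge|F|/2\ge2$.

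Counting ordered pairs gives a typical candidate $o$ such that $D(\theta_o,\theta_\omega)>\Delta$ for at least $(n_1-1)/2\ge|F|/8$ typical candidates $\omega$. Call these the *partners* of $o$. For a partner $\omega$, put

$$c_\omega=\min\{d_{\theta_o}^{\pi_{\theta_o}},d_{\theta_\omega}^{\pi_{\theta_o}}\},\qquad E_\omega=e_o+e_\omega+\bar e.$$

The bound on the misfits gives

$$\sum_x\big\{c_\omega(x)\|\theta_o(x)-\theta_\omega(x)\|-\Lambda CE_\omega(x)\big\}\ge\Delta/2.\tag{S7}$$

**Step 2: A common point of disagreement.** Draw $x$ from $d_{\theta_o}^*$, and independently draw $u$ uniformly from $(0,2)$. Put $w=d_{\theta_o}^*(x)/C$. Since $c_\omega\le d_{\theta_o}^*$, (S7) shows that each partner satisfies

$$\Lambda E_\omega(x)/w<u<\|\theta_o(x)-\theta_\omega(x)\|\tag{S8}$$

with probability at least $\Delta/4$.

Fix $(x,u)$ for which (S8) holds for at least a fraction $\Delta/4$ of the partners, and let $F_-$ consist of those partners. Then $|F_-|\ge\Delta|F|/32$. By (b), we also have $\bar d_o(x)\ge w>0$.

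From now on, all functions on $\mathcal X$ are evaluated at this $x$.

**Step 3: Controlling the misfit at $x$.** Put $m_i=\|\Gamma^i\|$, and put $\hat\theta_i=\Gamma^i/m_i$ when $m_i>0$. Call $i\in G_\omega$ *clean for $\omega$* if $\|\Gamma^i-d_\omega^i\theta_\omega\|\le\rho uw$. For such $i$,

$$|m_i-d_\omega^i|\le\rho uw\le2\rho w,\qquad m_i\|\hat\theta_i-\theta_\omega\|\le2\rho uw.\tag{S9}$$

Call $\omega$ *quiet* if $e_\omega\le uw/(b\Lambda)$. By Markov's inequality, the members of a quiet candidate that are not clean have $\mu_\omega$-mass at most $1/(b\Lambda\rho)=b\xi/2$.

By (S8), the pivot and all candidates in $F_-$ are quiet. Also $\bar e<uw/\Lambda$, so at most a fraction $b$ of $F$ fails to be quiet.

We will also use the following consequence of (c). If $\bar d_\omega>0$ and $0<\eta<1$, then

$$\mu_\omega\{i:d_\omega^i\ge\eta\bar d_\omega\}\ge(1-\eta)q.\tag{S10}$$

Indeed, if the left side equals $z$, then $\bar d_\omega\le\eta\bar d_\omega+zB\bar d_\omega$.

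**Step 4: Many candidates agree with the pivot.** Let $W_0$ consist of the members of $G_o$ that are clean for $o$, are not rare, and satisfy $d_o^i\ge w/2$. Since $o$ is typical and quiet, (S10) gives

$$\mu_o(W_0)\ge q/2-q/4-b\xi/2\ge q/8.$$

Thus $|W_0|\ge pqN/8$, and so $\bar\mu(W_0)\ge pq^2/64=4b$. It follows that at least a fraction $2b$ of $F$ has $\mu_\omega(W_0)\ge2b$. Let $F_+$ consist of the quiet candidates among these. Then $|F_+|\ge b|F|$.

Let $\omega\in F_+$. Because $b\xi/2<2b$, some $i\in W_0$ is clean for both $\omega$ and $o$. By (S9), both $m_i$ and $d_\omega^i$ are at least $w/2-4\rho w\ge w/4$. Condition (c) and the second part of (S9) now give

$$\bar d_\omega\ge qw/4,\qquad\|\theta_\omega-\theta_o\|\le16\rho u\le u/4.\tag{S11}$$

**Step 5: The separating set.** Define

$$W=\{i\in[N]:m_i\ge8\rho w,\ \|\hat\theta_i-\theta_o\|\le u/2\}.$$

If $i$ is clean for $\omega$ and $m_i\ge8\rho w$, then (S9) gives

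$$\|\hat\theta_i-\theta_\omega\|\le u/4.\tag{S12}$$

Let $\omega\in F_+$. Apply (S10) with $\eta=\xi/2$, and use (S11). The members with $d_\omega^i\ge\xi qw/8=16\rho w$ have $\mu_\omega$-mass at least $q-\xi/2$. Each clean one has $m_i\ge14\rho w$, and so belongs to $W$ by (S11) and (S12). Hence $\mu_\omega(W)\ge q-\xi$.

Now let $\omega$ be any quiet candidate with $\|\theta_\omega-\theta_o\|>3u/4$. By (S12), no individual in $W$ is clean for $\omega$. Hence $\mu_\omega(W)\le b\xi/2\le\xi$. By (S8), this applies to every candidate in $F_-$, which proves the first assertion.

**Step 6: All-policy coverage.** Under (b′), replace Step 2 by the following choice. Take one partner $o'$ and a pair $x$ at which its summand in (S7) is positive. Put $w=c_{o'}(x)/C$, and choose $u$ satisfying (S8) for $o'$. Condition (b′) gives both $\bar d_o(x)\ge w$ and $\bar d_{o'}(x)\ge w$. Steps 3–5 then apply as before.

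The candidate $o'$ is typical and quiet, so Step 4 also applies with $o'$ in place of $o$. It yields at least $b|F|$ quiet candidates with $\|\theta_\omega-\theta_{o'}\|\le u/4$. By (S8), each has $\|\theta_\omega-\theta_o\|>3u/4$, and therefore $\mu_\omega(W)\le\xi$ by Step 5. Take these candidates as $F_-$. ∎
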